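\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,geometry}
\def\top{{\mathrm{\scriptscriptstyle T}}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\FF}{\mathcal{F}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\allowdisplaybreaks[4]

\title{\bf The Horizon Cost of Time-Varying Covariates in Staggered Difference-in-Differences: Efficiency Bounds and Minimax Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
When covariates shift untreated trends, difference-in-differences (DiD) estimators adjust for them period by period. Their variance can then grow linearly in the exposure length $h$, even if all outcome shocks are transitory. We study when this loss is avoidable, indexing parallel trends by the number of covariate lags and leads given which it holds. At distributions with Markov, strictly exogenous covariates and homoskedastic permanent-transitory errors, we derive the semiparametric efficiency bound in every such model. With never-treated controls it has a closed form, and a doubly robust estimator attains it under a product-rate condition. We also find finite-sample minimax rates. These require effects with bounded second moment and finite-valued covariates whose never-treated law is a mixture of Markov chains with transition probabilities bounded below. With transitory errors and $n$ units, the minimax squared error for the final-period effect has order $\min\{1,(1+\log h)/n+h/n^2\}$ under strict exogeneity. It has order $\min\{1,h/n\}$ if the covariates are only predetermined or contemporaneously exogenous, with bounded departures from strict exogeneity. In this setting, strict exogeneity extends the estimable horizon from $o(n)$ to $o(n^2)$.
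\end{abstract}

\section{Introduction}

Staggered difference-in-differences (DiD) is often used to learn what a policy does long after its adoption. Without covariates, a long exposure need not be costly. The estimator compares long differences $Y_t-Y_{g-1}$ between adoption group $g$ and a control group, and transitory shocks in the intervening periods cancel \citep{callaway2021difference}. The same cancellation occurs when one conditions on covariates at the two endpoints \citep{caetano2024difference}.

\citet{deng2026} point out that endpoint adjustment can fail when covariates affect the untreated \emph{change} in each period, because the long difference then depends on the whole covariate path. They assume parallel trends period by period and propose augmented inverse probability weighting (AIPW) and augmented inverse variance weighting (AIVW) estimators. These estimators give a control unit a new weight in every period, so the intervening shocks no longer cancel. In their simulations, the long-difference estimator is often more precise when covariates shift only levels, and it can be biased when they shift trends. They leave efficiency in their model open, apart from special cases. How much precision must be given up to allow for path dependence, and how does the loss grow with the exposure length $h=t-g+1$?

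Existing efficiency theory does not answer this question. \citet{chen2025efficient} treat baseline covariates. \citet{dukes2026} obtain efficient estimators of parametric structural nested models under history-conditional parallel trends, and \citet{caetano2026bad} study covariates affected by treatment. \citet{borusyak2024} and \citet{harmon2023} find best unbiased estimators in linear models with spherical and random-walk errors, respectively. General bounds for conditional moment restrictions are due to \citet{chamberlain1992} and \citet{ai2012} for common or nested conditioning sets. For non-nested sets and a finite-dimensional parameter, \citet{hristache2011} give a bound that is in general not explicit. It is known from longitudinal regression that exploiting serial correlation requires exogeneity with respect to covariates from other periods \citep{pepe1994,lai2007}. It is also known that Markov structure reduces horizon dependence in off-policy evaluation \citep{kallus2020}. Our results draw on both ideas. To our knowledge, the explicit bounds and the rates below are new.

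We make three contributions. (i) We construct weights that spread each period's covariate adjustment over neighboring periods. With Markov covariates, the resulting estimators are doubly robust, and they include AIPW and AIVW as special cases. (ii) At distributions with Markov, strictly exogenous covariates and homoskedastic permanent-transitory errors, these weights give the efficient influence function for any assumed number of exogenous lags and leads. With never-treated controls, transitory errors, and uniform overlap, the control contribution to the bound is $O(1+\log h)$ under strict exogeneity, whereas for AIPW it is generally of order $h$. (iii) Our main result is the finite-sample minimax rate over all estimators using all groups. It holds for finite-valued covariates that follow a mixture of nondegenerate Markov chains among the never treated, under second-moment bounds on errors and effects. With transitory errors, uniformly consistent estimation under strict exogeneity is possible exactly when $h=o(n^2)$. Under the period-by-period assumption alone, with bounded departures from strict exogeneity, it is possible exactly when $h=o(n)$.

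Section \ref{sec2} sets up the models. Section \ref{sec3} gives the estimators and the efficiency bounds, Section \ref{sec4} gives the minimax rates, and Section \ref{sec5} discusses their scope. All proofs are in the Supplementary Material that follows.

\section{Causal difference-in-differences}\label{sec2}

\subsection{Average treatment effects on the treated}

There are periods $0,\ldots,T$, and $G\in\{1,\ldots,T,\infty\}$ is the date at which an absorbing treatment starts. Write $Y_k(g)$ for the potential outcome in period $k$ under adoption at $g$, and $\Delta Y_k=Y_k-Y_{k-1}$. The covariate path is $Z=(Z_0,\ldots,Z_T)$, and $X_k=(Z_{k-1},Z_k)$. We observe $n$ independent copies of $O=(G,Z,Y_0,\ldots,Y_T)$.

Let $\pi_l=P(G=l)$ and $\pi_{l,k}=P(G=l\mid X_k)$, and discard groups with $\pi_l=0$. We write $P_l$, $E_l$, and $\|\cdot\|_l$ for the law, expectation, and $L_2$-norm given $G=l$. The sample mean within group $l$ is $\PP_{n,l}$, and the overall sample mean is $\PP_n$. Fix $1\le g\le t\le T$ with $\pi_g,\pi_\infty>0$. The target is the group-period average treatment effect on the treated,
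\[
\tau=E_g\{Y_t(g)-Y_t(\infty)\},\qquad\text{at exposure length } h=t-g+1 .
\]
The position of the exposure window in the panel will enter through
\[
\Lambda=\sum_{k=g}^t\Big(\frac1k+\frac1{T+1-k}\Big).
\]
Always $\Lambda\le2(1+\log h)$, and $\Lambda\ge\log(1+h)$ if $t=T$ or $g=1$.

\subsection{Identification}

\begin{assumption}[Causal structure]\label{ass1}
The covariates $Z$ are unaffected by treatment, $Y_k=Y_k(G)$, and $Y_k(l)=Y_k(\infty)$ for $k<l$. Outcomes have finite second moments.
\end{assumption}

For $p,q\in\{0,1,\ldots,\infty\}$, let $\FF_k$ be the $\sigma$-field generated by the $Z_j$ with $k-1-p\le j\le k+q$ and $0\le j\le T$.

\begin{assumption}[Parallel trends with $p$ lags and $q$ leads]\label{ass2}
There are functions $\delta_k$ such that $e_k=\Delta Y_k(\infty)-\delta_k(X_k)$ satisfies $E(e_k\mid\FF_k,G)=0$ for $k=1,\ldots,T$.
\end{assumption}

\begin{assumption}[Positivity]\label{ass3}
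The propensity scores $\pi_{l,k}$ are bounded away from zero.
\end{assumption}

The case $p=q=0$ is the assumption of \citet{deng2026} with conditioning set $X_k$. The case $(p,q)=(\infty,0)$ corresponds to predetermined covariates, and $p=q=\infty$ to strict exogeneity. In every case $\delta_k(X_k)=E_\infty(\Delta Y_k\mid X_k)$, and their identification formula applies:
\[
\tau=E_g(R),\qquad R=\sum_{k=g}^t\{\Delta Y_k-\delta_k(X_k)\}.
\]
Thus $p$ and $q$ affect precision but leave the estimand unchanged.

A leading example combines level effects and trend effects:
\begin{equation}\label{eq:structural}
Y_k(\infty)=U+f_k(Z_k)+\sum_{j=1}^k \tilde f_j(Z_j)+\text{shock}_k ,
\end{equation}
where the unit effect $U$ is unrestricted. If the shocks have mean zero given $(G,Z)$, Assumption \ref{ass2} holds with $p=q=\infty$. Strict exogeneity excludes feedback from outcome shocks to later covariates and is not implied by Assumption \ref{ass1}. The two conditions are natural companions, however. If outcomes fed back into covariates, a treatment that moved the outcome would typically move the covariates too.

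\section{Estimation}\label{sec3}

\subsection{Proposed estimators}

Let $\CC$ be a set of comparison groups containing $\infty$. It may contain every group, including $g$. Group $l$ is untreated through period $T_l=\min(l-1,T)$. An \emph{allocation} is a family of square-integrable functions $r_{l,k}(X_k)$, for $l\in\CC$ and $1\le k\le T_l$, such that
\begin{equation}\label{eq:alloc}
\sum_{l\in\CC,\,l>k}E_l\{r_{l,k}f(X_k)\}=I(g\le k\le t)\,E_g f(X_k)
\end{equation}
for all $k$ and all square-integrable $f$. For instance, any bounded weights $W_{l,k}(X_k)$ that sum to one over $\{l\in\CC:l>k\}$ give the allocation
\[
r_{l,k}=I(g\le k\le t)\,\frac{\pi_l\,\pi_{g,k}}{\pi_g\,\pi_{l,k}}\,W_{l,k}.
\]
AIPW and AIVW have this form.

We now transform an allocation within each group. Fix $l$, drop it from the notation, and put $N=T_l$. The forward and backward innovations of $r_k$ are
\[
a_k=r_k-E_l(r_k\mid Z_{k-1}),\qquad b_k=r_k-E_l(r_k\mid Z_k).
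\]
For $\sigma,\omega\ge0$, not both zero, let $\Omega(\sigma,\omega)$ be the tridiagonal matrix with diagonal entries $2\sigma^2+\omega^2$ and adjacent entries $-\sigma^2$. It is the covariance of outcome changes when the error in levels is white noise of variance $\sigma^2$ plus an uncorrelated random walk with increment variance $\omega^2$.

For $\sigma>0$, define $\lambda\ge0$ by $\cosh\lambda=1+\omega^2/(2\sigma^2)$. For integers $j\ge0$ and $M\ge1$, set
\[
\kappa(j,M)=\frac{\sinh\{(M-j)_+\lambda\}}{\sinh(M\lambda)},\qquad \zeta(M)=1-\kappa(1,M).
\]
By continuity, $\kappa(j,M)=(1-j/M)_+$ and $\zeta(M)=1/M$ if $\omega=0$, and $\kappa(j,M)=I(j=0)$ if $\sigma=0$. With $q_s=\min(s,q+1)$ and $p_s=\min(N+1-s,p+1)$, the proposed weights are
\begin{equation}\label{eq:w}
w_k=r_k+\sum_{s=k+1}^N\kappa(s-k,q_s)\,a_s+\sum_{s=1}^{k-1}\kappa(k-s,p_s)\,b_s .
\end{equation}
The weight $w_k$ is $\FF_k$-measurable, and $w_k=r_k$ when $p=q=0$.

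To compute $\widehat w_{l,k}$, fit $r_{l,k}$, its two conditional means, and working values of $(\sigma_l,\omega_l)$. With a fitted trend $\widehat\delta_k$, the estimator is
\begin{equation}\label{eq:est}
\widehat\tau=\PP_{n,g}\sum_{k=g}^t\{\Delta Y_k-\widehat\delta_k(X_k)\}
-\sum_{l\in\CC}\PP_{n,l}\sum_{k=1}^{T_l}\widehat w_{l,k}\{\Delta Y_k-\widehat\delta_k(X_k)\}.
\end{equation}
We use cross-fitting \citep{chernozhukov2018}: \eqref{eq:est} is evaluated on each of a fixed number of equal folds, with fits from the other folds, and then averaged.

\subsection{Asymptotic properties of the proposed estimators}

Define
\[
\varphi_r=\frac{I(G=g)}{\pi_g}(R-\tau)-\sum_{l\in\CC}\frac{I(G=l)}{\pi_l}\sum_{k=1}^{T_l}w_{l,k}e_k .
\]
Let $\epsilon_\delta$ be the largest $L_2$-error of the fitted trends. Let $\epsilon_r$ be the largest $L_2$-error of the fitted $r_{l,k}$ and their fitted conditional means.

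\begin{theorem}\label{thm1}
Fix $T$ and a bounded allocation $r$. Suppose that Assumptions \ref{ass1}--\ref{ass3} hold, that $Z$ is a Markov chain under $P_l$ for each $l\in\CC$, and that $E(e_k^2\mid G,Z)$ is bounded. Suppose also that the fitted weights are bounded by a constant and $\epsilon_\delta=O_p(1)$.

(i) If $\epsilon_\delta=o_p(1)$ or $\epsilon_r=o_p(1)$, then $\widehat\tau$ is consistent.

(ii) If both are $o_p(1)$, $\epsilon_\delta\epsilon_r=o_p(n^{-1/2})$, and each $(\widehat\sigma_l,\widehat\omega_l)$ converges in probability to a nonzero pair $(\sigma_l,\omega_l)$, then $\widehat\tau-\tau=\PP_n\varphi_r+o_p(n^{-1/2})$. The sample second moment of the fitted $\varphi_r$ is consistent for $E\varphi_r^2$.
\end{theorem}

The working covariance need not be correct. The chains may be nonstationary and may include time-invariant components. The Markov property is what makes the estimator robust to a misspecified trend model when lags or leads are used.

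\subsection{The efficiency bound}

Let $\mathcal M(p,q,\CC)$ be the set of laws of $O$ with finite outcome variances and positivity such that, for some $\delta$,
\[
E_l\{\Delta Y_k-\delta_k(X_k)\mid\FF_k\}=0\qquad(l\in\CC,\ k\le T_l).
\]
If $\CC$ contains all groups, this is exactly the observed-data model of Assumptions \ref{ass1}--\ref{ass3}, since the unobserved untreated changes can be set equal to $\delta_k(X_k)$. We evaluate the bound at laws of the following kind. These conditions describe the true law and are not imposed on the model.

\begin{assumption}[Reference law]\label{ass4}
Assumption \ref{ass2} holds with $p=q=\infty$. For each $l\in\CC$, $Z$ is a Markov chain under $P_l$. Given $Z$ and $G=l$, the vector $(e_1,\ldots,e_{T_l})$ has covariance $\Omega_l=\Omega(\sigma_l,\omega_l)$ and bounded fourth moments. If $g\in\CC$, then $E_g(Re_k\mid Z)=-\sigma_g^2I(k=g-1)$ for $1\le k<g$.
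\end{assumption}

The last condition holds if the covariance structure of group $g$ extends to all periods and the unit's treatment effect is conditionally uncorrelated with its pre-treatment errors.

Within group $l$, put $r_0=r_{N+1}=0$ and $d_k=E_l(r_k-r_{k+1}\mid Z_k)$, and define
\begin{equation}\label{eq:energy}
\mathcal E_l(r)=\omega_l^2\sum_{k=1}^N\|r_k\|_l^2+\sigma_l^2\sum_{k=0}^N\|d_k\|_l^2
+\sigma_l^2\sum_{k=1}^N\big\{\zeta(q_k)\|a_k\|_l^2+\zeta(p_k)\|b_k\|_l^2\big\}.
\end{equation}

\begin{theorem}\label{thm2}
Suppose that Assumptions \ref{ass1}, \ref{ass3}, and \ref{ass4} hold, and that the weights use the true $(\sigma_l,\omega_l)$. For all $p,q$ and every allocation $r$, the variance of $\varphi_r$ is
\[
V(r)=\frac{\var_g(R)}{\pi_g}+\sum_{l\in\CC}\frac{\mathcal E_l(r)}{\pi_l}
+I(g\in\CC)\frac{2\sigma_g^2E_g(r_{g,g-1})}{\pi_g}.
\]
There is a unique minimizing allocation $r^*$. The efficient influence function of $\tau$ in $\mathcal M(p,q,\CC)$ is $\varphi_{r^*}$, and the efficiency bound is $V(r^*)$.
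\end{theorem}

The exogeneity assumption enters only through the factors $\zeta$, and $\zeta(M)\le\zeta(1)=1$. At these laws, therefore, applying \eqref{eq:w} to the AIPW or AIVW allocation never increases the asymptotic variance.

If $\CC=\{\infty\}$, there is only one allocation. For $g\le k\le t$, $r_k$ is the density ratio of $X_k$ in group $g$ relative to the never treated, and $r_k=0$ otherwise. Let $\rho_k$ be the corresponding ratio for $Z_k$. For $g\le k\le t$ we have $a_k=r_k-\rho_{k-1}$ and $b_k=r_k-\rho_k$. All $d_k$ vanish except $d_{g-1}=-\rho_{g-1}$ and $d_t=\rho_t$. Substituting in Theorem \ref{thm2} gives the following.

\begin{corollary}\label{cor1}
Under the conditions of Theorem \ref{thm2}, the efficiency bound in $\mathcal M(p,q,\{\infty\})$ is
\begin{align*}
\frac{\var_g(R)}{\pi_g}&+\frac{\omega^2}{\pi_\infty}\sum_{k=g}^t\|r_k\|^2
+\frac{\sigma^2}{\pi_\infty}\big(\|\rho_{g-1}\|^2+\|\rho_t\|^2\big)\\
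&+\frac{\sigma^2}{\pi_\infty}\sum_{k=g}^t\big\{\zeta(q_k)\|r_k-\rho_{k-1}\|^2+\zeta(p_k)\|r_k-\rho_k\|^2\big\},
\end{align*}
where $\sigma$, $\omega$, and the $L_2$-norms refer to the never treated. The estimator \eqref{eq:est} attains it under the conditions of Theorem \ref{thm1}(ii) if $(\sigma,\omega)$ is estimated consistently.
\end{corollary}

Suppose that $\omega=0$ and $\|r_k\|^2\le\chi$ for all $k$. Under strict exogeneity, the controls contribute at most $\sigma^2\chi(2+\Lambda)/\pi_\infty$, which is logarithmic in $h$. No mixing condition is needed, and neither is overlap between the laws of entire covariate paths. With only $q$ leads, the controls contribute at least
\[
\frac{\sigma^2}{\pi_\infty(q+1)}\sum_{k=g}^t\|r_k-\rho_{k-1}\|^2 .
\]
The $k$th term vanishes only if the two groups share the same covariate transition in period $k$. When these terms are bounded away from zero, any fixed $q$ gives linear growth. Table \ref{tab1} gives an example.

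\begin{table}[t]
\centering
\caption{Values of the bound in Corollary \ref{cor1}. There are two groups of equal size, $g=1$, $t=T=h$, $\sigma=1$, $\omega=0$, and the effect is constant. The $Z_k$ are independent Bernoulli variables with mean $3/4$ among the treated and $1/2$ among the controls. Here $H_h=\sum_{k\le h}1/k$.}\label{tab1}
\smallskip
\begin{tabular}{llrrr}
\toprule
$(p,q)$ & Bound & $h=5$ & $h=20$ & $h=100$\\
\midrule
$(0,0)$, attained by AIPW & $9+1.25h$ & 15.25 & 34.00 & 134.00\\
$(\infty,0)$ & $9+0.625(h+H_h)$ & 13.55 & 23.75 & 74.74\\
$(\infty,\infty)$ & $9+1.25H_h$ & 11.85 & 13.50 & 15.48\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}
The source of the gain is easiest to see in levels. Take $\CC=\{\infty\}$ and $\omega=0$, and let $\varepsilon_k=Y_k-\sum_{j\le k}\delta_j(X_j)$ for a control unit. Summation by parts turns the AIPW control term into
\[
\rho_t\varepsilon_t-\rho_{g-1}\varepsilon_{g-1}+\sum_{k=g}^t(b_k\varepsilon_k-a_k\varepsilon_{k-1}).
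\]
With $p=q=\infty$, the efficient control term is
\[
\rho_t\varepsilon_t-\rho_{g-1}\varepsilon_{g-1}+\sum_{k=g}^t\Big(b_k\frac{\varepsilon_k+\cdots+\varepsilon_T}{T+1-k}-a_k\frac{\varepsilon_0+\cdots+\varepsilon_{k-1}}{k}\Big).
\]
Each residual in the sum is replaced by an average of later or earlier residuals. This resembles the forward means of \citet{arellano1995}.
\end{remark}

\section{Minimax risk at long horizons}\label{sec4}

An efficiency bound lets $n$ grow while $T$ stays fixed. It does not show that the logarithmic variance can be reached when the number of unknown trend functions is comparable to $n$, or larger. We now allow $n$, $T$, $g$, and $t$ to be arbitrary.

\subsection{The class of distributions}

Fix an integer $m\ge2$ and $0<\eta\le1/(2m)$. Fix any group probabilities with $\pi_g,\pi_\infty\ge\eta$. Normalize the outcome scale so that $\sigma+\omega=1$, and let $\Omega=\Omega(\sigma,\omega)$ be $T\times T$. The class $\mathcal P(p,q)$ consists of the laws with these group probabilities that satisfy Assumptions \ref{ass1} and \ref{ass2} and the following conditions.
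\begin{enumerate}
\item[(a)] Each $Z_k$ takes values in $\{1,\ldots,m\}$. Under $P_\infty$, the law of $Z$ is a mixture of possibly nonstationary Markov chains whose initial and transition probabilities are all at least $\eta$.
\item[(b)] The vector $e=(e_1,\ldots,e_T)^\top$ satisfies $\cov(e\mid G,Z)\preceq\Omega$, and the conditional means $\mu_k=E(e_k\mid G,Z)$ satisfy $\sum_k\operatorname{ess\,sup}|\mu_k|\le1$.
\item[(c)] $E_g\{Y_t(g)-Y_t(\infty)\}^2\le1$.
\end{enumerate}
Condition (a) does not require the observed covariates to be Markov. It allows unit-specific dynamics. It also allows an arbitrary latent process observed with noise that is conditionally independent over time and gives each value probability at least $\eta$. The covariate laws of the other groups and the functions $\delta_k$ are unrestricted. Condition (b) permits heteroskedasticity, and its second part is automatic under strict exogeneity. Define
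\[
\mathcal R_n(p,q)=\inf_{\widetilde\tau}\ \sup_{P\in\mathcal P(p,q)}E(\widetilde\tau-\tau)^2 ,
\]
where the infimum is over all estimators based on the data from all groups.

\subsection{A regression estimator and the minimax rate}

Choose vectors $v_i\in\mathbb R^T$, one for each never-treated unit, to minimize $\sum_iv_i^\top\Omega v_i$ subject to exact balance in every period:
\begin{equation}\label{eq:balance}
\sum_{i:G_i=\infty}v_{ik}I(X_{ik}=x)=I(g\le k\le t)\,\PP_{n,g}I(X_k=x)\qquad\text{for all }k,x .
\end{equation}
Let $\widehat\tau^{\rm reg}$ be the truncation to $[-1,1]$ of
\begin{equation}\label{eq:reg}
\PP_{n,g}(Y_t-Y_{g-1})-\sum_{i:G_i=\infty}\sum_{k=1}^Tv_{ik}\Delta Y_{ik}.
\end{equation}
Set it to zero if group $g$ is empty or \eqref{eq:balance} is infeasible. By the Gauss--Markov theorem, \eqref{eq:reg} is a generalized least squares imputation estimator, of the kind studied by \citet{borusyak2024}. For $\omega=0$, it fits the trends by regressing $Y_{ik}$ among the never treated on unit effects and the cumulative indicators $I(X_{ij}=x)I(k\ge j)$.

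\begin{theorem}\label{thm3}
There are constants $0<c<C<\infty$, depending only on $m$ and $\eta$, such that the following hold for all $n\ge1$, all $1\le g\le t\le T$, and all $\omega\in[0,1]$.

(i) Under strict exogeneity,
\[
c\,\varrho_n\le\mathcal R_n(\infty,\infty)\le C\varrho_n,\qquad
\varrho_n=\min\Big\{1,\ \frac{1+\Lambda+h\omega}{n}+\frac{h}{n^2}\Big\}.
\]
The estimator $\widehat\tau^{\rm reg}$ attains the upper bound.

(ii) If $p$ or $q$ is finite, then
\[
c\min\Big\{1,\frac{h}{n\{1+\min(p,q)\}}\Big\}\le\mathcal R_n(p,q)\le C\min\Big\{1,\frac hn\Big\}.
\]
In particular, $\mathcal R_n(0,0)$ and $\mathcal R_n(\infty,0)$ have order $\min(1,h/n)$.
\end{theorem}

With transitory errors ($\omega=0$) and $n\to\infty$, uniformly consistent estimation is possible if and only if $h=o(n^2)$ under strict exogeneity. With a fixed finite number of lags or leads, it is possible if and only if $h=o(n)$.

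Each term of $\varrho_n$ has its own origin. The term $\Lambda/n$ is a boundary effect. It is at most $2/n$ if the panel extends $h$ periods on both sides of the exposure window. The term $h/n^2$ is invisible to the efficiency bound. It arises because one set of weights on $n$ units can balance only about $n$ consecutive periods. The term $h\omega/n$ is linear in the standard deviation of the permanent shock, so even a small permanent component matters at long horizons.

For comparison, suppose the covariates shift only levels, so that $\tilde f_j=0$ in \eqref{eq:structural}. The long difference then has conditional variance at most $2\sigma^2+h\omega^2$. Stratifying it on its endpoint covariates, with the same truncation, gives risk $O\{(1+h\omega^2)/n\}$. With transitory errors, allowing path dependence therefore raises the minimax risk from order $1/n$ to order $\min\{1,(1+\Lambda)/n+h/n^2\}$.

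\begin{remark}\label{rmk2}
Positivity in each period cannot replace condition (a). Let $m=2$, $\omega=0$, $g=1$, and $t=T$. Suppose that the covariates outside group $g$ repeat the pattern $1,1,2,2$ from a uniformly random starting point. Every value of $X_k$ then has probability $1/4$, yet the minimax risk is at least $c\min(1,h/n)$ under strict exogeneity (Supplementary Material A.6).
\end{remark}

\section{Discussion}\label{sec5}

In the settings studied here, the cost of adjusting for a covariate path depends on the persistence of the outcome shocks and on whether those shocks are mean independent of past and future covariates. If permanent shocks dominate, the minimax risk grows linearly in $h$ under every exogeneity assumption. If shocks are transitory and covariates are strictly exogenous, one estimator handles both level effects and trend effects. Its worst-case risk is within a logarithmic factor of $1/n$ for $h\le n$. If covariates are only predetermined, no estimator improves on the worst-case order of period-by-period adjustment.

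The results have limits. The exact efficiency bounds are established at the laws of Assumption \ref{ass4}, and not under arbitrary serial dependence. Theorem \ref{thm3} concerns finite-valued covariates and a known covariance envelope $\Omega$, and it does not give sharp dependence on $m$ or $\eta$. Asymptotic normality is proved only for fixed $T$. Finally, weights that use leads can be biased when outcomes feed back into covariates, so the choice of $q$ needs substantive justification.

\section*{Supplementary Material}

\subsection*{A.1\quad Properties of the weights}

We first record properties of $\kappa$ and $\zeta$. The addition formula for $\sinh$ gives, for $j\ge1$,
\begin{equation}\label{eq:harm}
(2\sigma^2+\omega^2)\kappa(j,M)-\sigma^2\{\kappa(j-1,M)+\kappa(j+1,M)\}=-\sigma^2\kappa(M-1,M)I(j=M).
\end{equation}
We also have
\begin{equation}\label{eq:zeta}
\max\Big\{\frac1M,\ \frac{\omega}{\sigma+\omega},\ \kappa(M-1,M)\Big\}\le\zeta(M)\le\min\Big\{1,\ \frac1M+\frac\omega\sigma\Big\}.
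\end{equation}
The first and third lower bounds follow from convexity of $\sinh$ on $[0,\infty)$. For the second, $\zeta(M)\ge x$ with $x=1-e^{-\lambda}$, and $x/(1-x)\ge x/\sqrt{1-x}=\omega/\sigma$. For the upper bound, $\zeta(M)\le\lambda\coth(M\lambda)\le1/M+\lambda$ and $\lambda\le\omega/\sigma$. The cases $\sigma=0$ and $\omega=0$ follow by continuity.

\begin{lemma}\label{lem1}
Let $Z$ be a Markov chain and let $r_1(X_1),\ldots,r_N(X_N)$ be square integrable. Define $a_k,b_k,d_k,w_k$, and $\mathcal E(r)$ under this law as in Section \ref{sec3}, and let $\Omega=\Omega(\sigma,\omega)$ be $N\times N$. Then:

(i) $E(w_k\mid X_k)=r_k$.

(ii) $E\{(\Omega w)_k\mid\FF_k\}=(\mathcal Lr)_k$, where
\[
(\mathcal Lr)_k=\omega^2r_k+\sigma^2\{\zeta(q_k)a_k+\zeta(p_k)b_k+d_k-d_{k-1}\}
\]
is a function of $X_k$ alone.

(iii) If $w'$ is built in the same way from $r'$, then $E(w'^\top\Omega w)=\sum_kE\{r_k'(\mathcal Lr)_k\}$. In particular, $E(w^\top\Omega w)=\mathcal E(r)$.
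\end{lemma}

\begin{proof}
The Markov property, used in both directions of time, gives
\begin{equation}\label{eq:innov}
E(a_s\mid Z_0,\ldots,Z_{s-1})=0,\qquad E(b_s\mid Z_s,\ldots,Z_T)=0 .
\end{equation}
This proves (i).

Formula \eqref{eq:w} extends to $k=0$ and $k=N+1$ and gives $w_0=w_{N+1}=0$. Hence $(\Omega w)_k=(2\sigma^2+\omega^2)w_k-\sigma^2(w_{k-1}+w_{k+1})$ for $1\le k\le N$. In this expression substitute
\[
r_{k+1}=a_{k+1}+E(r_{k+1}\mid Z_k),\qquad r_{k-1}=b_{k-1}+E(r_{k-1}\mid Z_{k-1}).
\]
For $s>k$, the coefficient of $a_s$ is now the left side of \eqref{eq:harm} with $(j,M)=(s-k,q_s)$. It vanishes unless $s-k=q_s$. Since $k\ge1$, this forces $s=k+q+1$, and then $E(a_s\mid\FF_k)=0$ by \eqref{eq:innov}. For $s<k$, the coefficient of $b_s$ likewise vanishes unless $k-s=p_s$. Since $k\le N$, this forces $s=k-p-1$, and then $E(b_s\mid\FF_k)=0$.

The remaining terms are
\[
(2\sigma^2+\omega^2)r_k-\sigma^2\big\{\kappa(1,q_k)a_k+\kappa(1,p_k)b_k+E(r_{k-1}\mid Z_{k-1})+E(r_{k+1}\mid Z_k)\big\}.
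\]
They equal $(\mathcal Lr)_k$ because $2r_k=a_k+b_k+E(r_k\mid Z_{k-1})+E(r_k\mid Z_k)$. This proves (ii).

For (iii), condition $w_k'(\Omega w)_k$ first on $\FF_k$ and then on $X_k$. When $r'=r$, use $E(r_ka_k)=\|a_k\|^2$, $E(r_kb_k)=\|b_k\|^2$, and
\[
\sum_{k=1}^NE\{r_k(d_k-d_{k-1})\}=\sum_{k=0}^NE\{(r_k-r_{k+1})d_k\}=\sum_{k=0}^N\|d_k\|^2 .\qedhere
\]
\end{proof}

\subsection*{A.2\quad Proof of Theorem \ref{thm1}}

Fix a fold, and condition on its training sample and on its group labels. With probability tending to one, each group has at least a fixed multiple of $n$ units in the fold. Let $\widetilde w$ be \eqref{eq:w} with the true $r,a,b$ and the fitted $(\sigma_l,\omega_l)$. Lemma \ref{lem1}(i) gives $E_l(\widetilde w_{l,k}\mid X_k)=r_{l,k}$. Since $\widehat w_{l,k}$ is $\FF_k$-measurable, $E_l(\widehat w_{l,k}e_k)=0$. By \eqref{eq:alloc}, the conditional bias of \eqref{eq:est} is
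\[
\sum_{l\in\CC}\sum_{k\le T_l}E_l\{(\widehat w_{l,k}-\widetilde w_{l,k})(\widehat\delta_k-\delta_k)\}=O(\epsilon_r\epsilon_\delta).
\]
It is also $O(\epsilon_\delta)$, because both sets of weights are bounded. The conditional variance is $O_p(1/n)$. This proves (i).

Under the conditions of (ii), continuity of $\kappa$ in $(\sigma,\omega)$ gives $\|\widehat w_{l,k}-w_{l,k}\|_l=o_p(1)$. The weights and $E(e_k^2\mid G,Z)$ are bounded, so each fitted summand in \eqref{eq:est} converges in $L_2$ to its population version. By Chebyshev's inequality and the bias bound, replacing fitted by population summands changes the estimator by $o_p(n^{-1/2})$. The functions $R-\tau$ and $\sum_kw_{l,k}e_k$ have mean zero in their respective groups. Replacing sample group proportions by $\pi_l$ therefore also costs $o_p(n^{-1/2})$. Averaging over folds gives the expansion. The same $L_2$-convergence, with Markov's inequality and the law of large numbers, gives consistency of the variance estimator. \qed

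\subsection*{A.3\quad Proof of Theorem \ref{thm2}}

Within group $l$, let $e=(e_1,\ldots,e_{T_l})^\top$. The formula for $V(r)$ follows from Assumption \ref{ass4} and Lemma \ref{lem1}(i),(iii). By positivity, the allocations form a nonempty closed affine subset of a Hilbert space. Moreover,
\[
\mathcal E_l(r)=E_l(w_l^\top\Omega_lw_l)\ge\lambda_{\min}(\Omega_l)\sum_k\|r_{l,k}\|_l^2 .
\]
Thus $V$ is continuous and strongly convex, and it has a unique minimizer $r^*$.

We use submodels $dP_\theta=(1+\theta s_\theta)dP$ of $\mathcal M(p,q,\CC)$, with $s_\theta$ uniformly bounded and $s_\theta\to s$ in $L_2$. The tangent space is the closed linear span of their scores $s$. The efficient influence function is the gradient that lies in this space \citep[Chapter 25]{vdv1998}.

\emph{Step 1: every $\varphi_r$ is a gradient.} The trend under $P_\theta$ satisfies
\[
\delta_k^\theta-\delta_k=\frac{\theta E_\infty(e_ks_\theta\mid X_k)}{E_\infty(1+\theta s_\theta\mid X_k)}=\theta\dot\delta_k+o(\theta)\quad\text{in }L_2,
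\]
where $\dot\delta_k=E_\infty(e_ks\mid X_k)$. Since $P_\theta$ is in the model, the mean of $w_{l,k}e_k$ in group $l$ under $P_\theta$ equals that of $w_{l,k}(\delta_k^\theta-\delta_k)$. Hence
\[
E_\theta\varphi_r=\{1+O(\theta)\}\{\tau(P_\theta)-\tau\}
+\theta\Big\{\sum_{k=g}^tE_g\dot\delta_k-\sum_{l,k}E_l(w_{l,k}\dot\delta_k)\Big\}+o(\theta).
\]
The last expression in braces is zero by Lemma \ref{lem1}(i) and \eqref{eq:alloc}. Also $E_\theta\varphi_r=\theta E(\varphi_rs)+o(\theta)$. Therefore $\tau(P_\theta)$ has derivative $E(\varphi_rs)$ at zero.

\emph{Step 2: the first-order condition.} Let $\nu_l=E_l(\varphi_{r^*}e\mid Z)$. By Assumption \ref{ass4},
\[
\nu_{l,k}=-\pi_l^{-1}\{(\Omega_lw_l)_k+\sigma_g^2I(l=g,\,k=g-1)\}.
\]
By Lemma \ref{lem1}(ii), $\beta_{l,k}=E_l(\nu_{l,k}\mid\FF_k)$ is a function of $X_k$. By Lemma \ref{lem1}(iii), the derivative of $V$ at $r^*$ in direction $r'$ is $-2\sum_{l,k}E_l(r'_{l,k}\beta_{l,k})$.

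For $l\ne\infty$ and $k\le T_l$, take $r'_{l,k}=f(X_k)\pi_l/\pi_{l,k}$ and $r'_{\infty,k}=-f(X_k)\pi_\infty/\pi_{\infty,k}$, with all other coordinates zero. This direction preserves \eqref{eq:alloc}, so $E\{f(\beta_{l,k}-\beta_{\infty,k})\}=0$ for every bounded $f$. Consequently $\beta_{l,k}=\beta_k(X_k)$ does not depend on $l$.

\emph{Step 3: $\varphi_{r^*}$ is in the tangent space.} Tilting the law of $(G,Z)$ by a bounded mean-zero score preserves strict exogeneity. Thus $E(\varphi_{r^*}\mid G,Z)$ is in the tangent space. It remains to treat $\xi=\varphi_{r^*}-E(\varphi_{r^*}\mid G,Z)$, which satisfies $E_l(\xi e\mid Z)=\nu_l$. As in \citet{hristache2011}, we approximate it by bounded functions and then correct their moments.

Truncate $e$ and center it given $(G,Z)$, obtaining a bounded vector $\widetilde e$. By the fourth-moment bound, a large enough truncation level makes $A_l=E_l(e\widetilde e^\top\mid Z)$ uniformly close to $\Omega_l$. Then $A_l^{-1}$ is bounded.

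Choose bounded $\xi^j\to\xi$ in $L_2$ with $E(\xi^j\mid G,Z)=0$. Choose also bounded $\beta_k^j(X_k)\to\beta_k$ and bounded $u_{l,k}^j(Z)\to\nu_{l,k}$ in $L_2$. Put
\[
\nu_{l,k}^j=\beta_k^j+u_{l,k}^j-E_l(u_{l,k}^j\mid\FF_k),\qquad
s^j=\xi^j+\sum_{l\in\CC}I(G=l)\,\widetilde e^\top A_l^{-1}\{\nu_l^j-E_l(\xi^je\mid Z)\}.
\]
Both $\nu_l^j$ and $E_l(\xi^je\mid Z)$ are bounded and converge to $\nu_l$ in $L_2$. Hence $s^j$ is bounded and $s^j\to\xi$. Furthermore, $E(s^j\mid G,Z)=0$ and $E_l(s^je\mid Z)=\nu_l^j$. For small $\theta$, the law $(1+\theta s^j)dP$ therefore belongs to the model, with trends $\delta_k+\theta\beta_k^j$. So $\xi$ is in the tangent space. \qed

\subsection*{A.4\quad Two lemmas for the minimax upper bound}

From now on, $c$ and $C$ denote positive constants that depend only on $m$ and $\eta$ and may change from line to line. For $\delta\in\mathbb R^T$, the minimum-norm formula for a linear system gives
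\begin{equation}\label{eq:minnorm}
\delta^\top\Omega(\sigma,\omega)^{-1}\delta=\min\Big\{\sum_{k=0}^Tx_k^2+\sum_{k=1}^Ty_k^2:\ \delta_k=\sigma(x_k-x_{k-1})+\omega y_k\text{ for all }k\Big\}.
\end{equation}
Let $S_k=\sum_{j\le k}\delta_j$, with $S_0=0$. For an integer $1\le L\le T$, put
\[
D_L(\delta)=\frac1L\sum_{0\le k<k'\le\min(k+L,T)}(S_{k'}-S_k)^2 .
\]

\begin{lemma}\label{lem2}
For every $\delta\in\mathbb R^T$,
\[
\tfrac16\,\delta^\top\Omega(1,1/L)^{-1}\delta\le D_L(\delta)\le(8\sigma^2+2L^2\omega^2)\,\delta^\top\Omega(\sigma,\omega)^{-1}\delta .
\]
\end{lemma}

\begin{proof}
For any $(x,y)$ feasible in \eqref{eq:minnorm} and $0<k'-k\le L$,
\[
(S_{k'}-S_k)^2\le4\sigma^2(x_k^2+x_{k'}^2)+2\omega^2L\sum_{k<j\le k'}y_j^2 .
\]
Each $x_k$ occurs in at most $2L$ pairs and each $y_j$ in at most $L^2$ pairs. This gives the second inequality.

For the first, let $\bar S_k$ be the average of $S_j$ over the $L$ consecutive indices starting at $\min(k,T+1-L)$. These indices include $k$. The vectors $x_k=S_k-\bar S_k$ and $y_k=L(\bar S_k-\bar S_{k-1})$ are feasible in \eqref{eq:minnorm} for $(\sigma,\omega)=(1,1/L)$. Jensen's inequality gives $\sum x_k^2\le2D_L$. For $k>T+1-L$ we have $y_k=0$. For the other $k$,
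\[
y_k^2=(S_{k+L-1}-S_{k-1})^2\le\frac2L\sum_{j=k}^{k+L-1}\{(S_j-S_{k-1})^2+(S_{k+L-1}-S_j)^2\}.
\]
Hence $\sum y_k^2\le4D_L$.
\end{proof}

Let $Q_0$ be the uniform law on $\{1,\ldots,m\}^{T+1}$, with expectation $E_0$ and variance $\var_0$. A \emph{window sum} of length $k'-k$ is a function $f(Z)=\sum_{k<j\le k'}\delta_j(X_j)$, where the $\delta_j$ are arbitrary. The next lemma uses the small-ball method of \citet{koltchinskii2015}.

\begin{lemma}\label{lem3}
Let $Z^1,\ldots,Z^{n'}$ be independent paths from a law satisfying condition (a). There is $c_0=c_0(m,\eta)>0$ such that, if $1\le L\le c_0n'$, then with probability at least $1-Te^{-c_0n'}$,
\[
\frac1{n'}\sum_{i=1}^{n'}f(Z^i)^2\ge c_0\var_0(f)
\]
for all window sums $f$ of length at most $L$ simultaneously.
\end{lemma}

\begin{proof}
Let $Q$ be one of the chains in the mixture. Set $\delta_j=0$ outside the window, and let $f_j=\delta_j+\delta_{j+1}$ collect the terms that involve $Z_j$. Under $Q$, the even coordinates are independent given the odd ones, and conversely. Conditioning on each parity in turn gives
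\[
2\var_Q(f)\ge\sum_jE_Q\var_Q(f_j\mid Z_{j-1},Z_{j+1}),
\]
where neighbors outside $\{0,\ldots,T\}$ are omitted. The $j$th term is the minimum of $E_Q(f_j-u)^2$ over functions $u(Z_{j-1},Z_{j+1})$. Every triple of consecutive values has $Q$-probability at least $\eta^3$, so this term is at least $\eta^3$ times its counterpart under $Q_0$. By the Efron--Stein inequality, those counterparts sum to at least $\var_0(f)$. Thus $E_Qf^2\ge\eta^3\var_0(f)/2$.

Next write $f=\sum_{j=k}^{k'}\xi_j$, where $\xi_k=E_Q(f\mid Z_k)$ and the later $\xi_j$ are the increments of the martingale $E_Q(f\mid Z_k,\ldots,Z_j)$. By the Markov property, each later $\xi_j$ is a function of $X_j$. Every value of $Z_k$ or $X_j$ has probability at least $\eta^2$, so $\xi_j^2\le\eta^{-2}E_Q\xi_j^2$ pointwise. Burkholder's inequality \citep{burkholder1973} gives
\[
E_Qf^4\le CE_Q\Big(\sum_j\xi_j^2\Big)^2\le C(E_Qf^2)^2 .
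\]
By the Paley--Zygmund inequality, $Q(f^2\ge E_Qf^2/2)\ge c_1$ for some $c_1=c_1(\eta)>0$. Hence the event $\{f^2\ge\eta^3\var_0(f)/4\}$ has probability at least $c_1$ under every such $Q$, and therefore under the mixture.

For a fixed starting point $k$, the window sums of length at most $L$ lie in a linear space of dimension at most $m^2L$. The sets $\{|f|\ge x\}$, with $f$ in this space and $x\ge0$, form a class of Vapnik--Chervonenkis dimension at most $CL$. For such a class, the largest difference between empirical and true probabilities exceeds $C\sqrt{L/n'}+x$ with probability at most $e^{-2n'x^2}$ \citep[Chapters 6 and 13]{boucheron2013}. Take $x=c_1/4$ and $c_0$ small. Then, for every such $f$, a fraction at least $c_1/2$ of the paths satisfies $f^2\ge\eta^3\var_0(f)/4$. A union bound over the $T$ starting points completes the proof.
\end{proof}

\subsection*{A.5\quad Upper bounds in Theorem \ref{thm3}}

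By condition (c), $|\tau|\le1$. Truncation therefore cannot increase the error, and the squared error after truncation is at most $4$. Let $n_l$ be the size of group $l$. For any weights satisfying \eqref{eq:balance}, the error of \eqref{eq:reg} equals
\begin{equation}\label{eq:error}
\big[\PP_{n,g}\{Y_t(g)-Y_t(\infty)\}-\tau\big]+\PP_{n,g}\sum_{k=g}^te_k-\sum_{i:G_i=\infty}v_i^\top e_i .
\end{equation}

\emph{Part (i).} We may assume that $h\le n^2$ and that $n$ exceeds a constant, since otherwise $\varrho_n\ge c$. Given the group labels, the first two terms of \eqref{eq:error} have second moments at most $1/n_g$ and $(2\sigma^2+h\omega^2)/n_g$. Given all labels and covariates, the third has second moment at most $\sum_iv_i^\top\Omega v_i$. It suffices to show that, with probability at least $1-C/n$, we have $n_g\ge\eta n/2$ and there are feasible weights with
\begin{equation}\label{eq:goal}
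\sum_iv_i^\top\Omega v_i\le CB/n,\qquad B=1+\Lambda+h\omega+h/n .
\end{equation}

We look for such weights on the subpanel from $\max(0,g-1-h)$ to $\min(T,t+h)$. Extending them by zeros preserves feasibility and the value of the objective. Passing to this subpanel increases $\Lambda$ by at most $2$. After relabeling, we may thus assume $T\le3h\le3n^2$. Set
\[
L=\big\lfloor\min(c_0\eta n/2,\ T,\ 1/\omega)\big\rfloor\ge1 .
\]
Then $L\omega\le1$ and $h/L\le C(1+h\omega+h/n)$. We work on the event that $n_g,n_\infty\ge\eta n/2$ and the conclusion of Lemma \ref{lem3} holds for the never-treated paths. Its complement has probability at most $Cn^2e^{-cn}\le C/n$.

Take arbitrary functions $\delta_k(X_k)$. Write $\delta=\delta(Z)$ for the vector of their values, and let $F=\sum_{k=g}^t\delta_k(X_k)$. We claim that
\begin{equation}\label{eq:dual}
(\PP_{n,g}F)^2\le CB\ \PP_{n,\infty}(\delta^\top\Omega^{-1}\delta).
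\end{equation}
The Cauchy--Schwarz inequality gives $F^2\le(2\sigma^2+h\omega^2)\delta^\top\Omega^{-1}\delta$ pointwise. So $(\PP_{n,\infty}F)^2$ obeys the bound in \eqref{eq:dual}, and it remains to bound $\nu F$ for the signed measure $\nu=\PP_{n,g}-\PP_{n,\infty}$.

For $g\le k\le t$, let $r_k$ be the density of the $X_k$-marginal of $\nu$ with respect to that of $Q_0$. Let $r_k=0$ otherwise. Then $|r_k|\le m^2$. Apply Lemma \ref{lem1} under $Q_0$, with $N=T$, $p=q=\infty$, and $(1,1/L)$ in place of $(\sigma,\omega)$. Consecutive pair marginals of $\nu$ have the same $Z_k$-marginal, so $d_k=0$ unless $k\in\{g-1,t\}$. By \eqref{eq:energy} and \eqref{eq:zeta},
\[
E_0\{w^\top\Omega(1,1/L)w\}\le C(1+\Lambda+h/L)\le CB .
\]
Let $\delta^\circ=\delta-E_0\delta$. Since $\nu$ has total mass zero, Lemma \ref{lem1}(i) gives $\nu F=\sum_kE_0(r_k\delta_k^\circ)=E_0(w^\top\delta^\circ)$. Therefore
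\begin{align*}
(\nu F)^2&\le CB\,E_0\{\delta^{\circ\top}\Omega(1,1/L)^{-1}\delta^\circ\}&&\text{(Cauchy--Schwarz)}\\
&\le CB\,\frac1L\sum_{0<k'-k\le L}\var_0(S_{k'}-S_k)&&\text{(Lemma \ref{lem2})}\\
&\le CB\ \PP_{n,\infty}D_L(\delta)&&\text{(Lemma \ref{lem3})}\\
&\le CB\ \PP_{n,\infty}(\delta^\top\Omega^{-1}\delta)&&\text{(Lemma \ref{lem2} and }L\omega\le1).
\end{align*}
This proves \eqref{eq:dual} for all $\delta$ simultaneously.

Consider the linear space of arrays $\{\delta(Z^i)\}_i$ over the never-treated paths $Z^i$, with squared norm $\sum_i\delta(Z^i)^\top\Omega^{-1}\delta(Z^i)$. By \eqref{eq:dual}, $\PP_{n,g}F$ is a well-defined linear functional on this space, with squared norm at most $CB/n_\infty$. Let $\delta^*$ be its Riesz representer. The weights $v_i=\Omega^{-1}\delta^*(Z^i)$ satisfy \eqref{eq:balance} and \eqref{eq:goal}.

\emph{Part (ii).} Let $\mathcal A_k$ be the event that $n_g\ge\eta n/2$ and that each value of $X_k$ is taken by at least $\eta^3n/2$ never-treated units. Its complement has probability at most $Ce^{-cn}$. For $g\le k\le t$ and a never-treated unit with $X_{ik}=x$, set
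\[
v_{ik}=\frac{I(\mathcal A_k)\ \PP_{n,g}I(X_k=x)}{\#\{j:G_j=\infty,\ X_{jk}=x\}} .
\]
Set $v_{ik}=0$ for the other $k$. Then $|v_{ik}|\le C/n$, and \eqref{eq:balance} holds on $\bigcap_{k=g}^t\mathcal A_k$. The complement of this event contributes at most $Che^{-cn}\le Ch/n$ to the risk of the truncated estimator.

When $n_g\ge\eta n/2$, conditions (b) and (c) bound the second moments of the first two terms in \eqref{eq:error} by $Ch/n$. In the third term, write $e=(e-\mu)+\mu$. Since $\Omega\preceq4I$, the part involving $e-\mu$ has second moment at most $4E\sum_{i,k}v_{ik}^2\le Ch/n$. For fixed $k$, given all labels and all $X_{ik}$, the weights $v_{ik}$ are fixed and the $\mu_{ik}$ are independent with mean zero. Hence $\sum_iv_{ik}\mu_{ik}$ has $L_2$-norm at most $Cn^{-1/2}\operatorname{ess\,sup}|\mu_k|$. Summing these norms over $k$ and using (b) completes the proof. \qed

\subsection*{A.6\quad Lower bounds in Theorem \ref{thm3}}

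We use Le Cam's two-point bound in the following form \citep[Chapter 2]{tsybakov2009}. If two laws for the sample have Kullback--Leibler divergence at most $2$, then every estimator has risk at least a universal constant times the squared difference of their targets under one of them.

\emph{The design.} In every group, let the $Z_k$ be independent over time. Give the value $1$ probability $3/4$ in group $g$ and $1/2$ in the other groups, and spread the remaining probability evenly. Condition (a) holds. Put
\[
\psi_k=\{2I(Z_{k-1}=1)-1\}\{2I(Z_k=1)-1\}.
\]
Then $E_g\psi_k=1/4$. Outside group $g$, the $\psi_k$ are independent symmetric signs, and $\psi_k$ has mean zero given $(Z_0,\ldots,Z_{k-1})$ and given $(Z_k,\ldots,Z_T)$.

Let $Y_0=0$, and let $\varepsilon\sim N(0,\Omega)$ be independent of $(G,Z)$. Treatment has no effect outside group $g$. Unless stated otherwise, the observed changes in group $g$ are $\Delta Y=\varepsilon$, so that this group carries no information about the parameter.

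For $g\le s\le t$, let $K_s\in\mathbb R^T$ have $k$th entry $\kappa(s-k,q_s)$ for $k\le s$ and $\kappa(k-s,p_s)$ for $k\ge s$, with $N=T$. The $s$th entry of $\Omega K_s$ is
\[
\gamma_s=\omega^2+\sigma^2\{\zeta(q_s)+\zeta(p_s)\}.
\]
By \eqref{eq:harm}, all other entries vanish except possibly those at $s-q-1$ and $s+p+1$. At those two positions $K_s$ is zero, so $K_s^\top\Omega K_s=\gamma_s$. By \eqref{eq:zeta}, the absolute values of the two exceptional entries sum to at most $\gamma_s$. Also, since $\zeta\le1$ and $\sigma^2+\omega^2\ge1/2$,
\begin{equation}\label{eq:gamma}
\gamma_s\ge\tfrac14\{\zeta(q_s)+\zeta(p_s)\}\ge\tfrac18\big(q_s^{-1}+p_s^{-1}+\omega\big).
\end{equation}
If $p=q=\infty$, there are no exceptional entries, and so $(\Omega^{-1})_{ss}=1/\gamma_s$.

\emph{Part (i): reduction to a Gaussian prior.} Let $\Delta Y_k(\infty)=\theta_k\psi_k+\varepsilon_k$, with $\theta_k=0$ for $k<g$. Then $\tau=-\sum_{k=g}^t\theta_k/4$. The law belongs to $\mathcal P(\infty,\infty)$ whenever
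\[
W(\theta)=E_g\Big(\sum_{k=g}^t\theta_k\psi_k\Big)^2\le1 .
\]
Give the $\theta_k$ independent $N(0,s_k^2)$ priors, and let $s^2=\sum_{k=g}^ts_k^2$. Add observations until exactly $n$ units lie outside group $g$. This can only lower the Bayes risk. The information matrix of these units is $J=\sum_{i=1}^n\operatorname{diag}(\psi_i)\,\Omega^{-1}\operatorname{diag}(\psi_i)$, where $\psi_i=(\psi_{i1},\ldots,\psi_{iT})$. The posterior variance of $\sum_{k=g}^t\theta_k$ is
\begin{equation}\label{eq:post}
\max_u\Big\{2\sum_{k=g}^tu_k-u^\top Ju-\sum_{k:s_k>0}u_k^2/s_k^2\Big\},
\end{equation}
where $u_k=0$ if $s_k=0$. The vector $u$ may depend on the observed covariates.

For two families of priors we show below that \eqref{eq:post} has expectation at least $s^2/6$. The Bayes risk for $\tau$ is then at least $s^2/96$. It suffices to consider estimators with values in $[-1,1]$. When $W>1$, such an estimator has squared error at most $2+2W\le4W^2$. By Jensen's inequality and $\psi_k^2=1$, the prior mean of $W^2$ is at most $3s^4$. Hence
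\begin{equation}\label{eq:bayes}
\mathcal R_n(\infty,\infty)\ge s^2/96-12s^4\ge s^2/192\qquad\text{if }s^2\le1/2304 .
\end{equation}
Each family has a free scale $\alpha\in(0,1]$, which we take as large as this restriction allows.

\emph{The terms $\Lambda/n$ and $h\omega/n$.} Take $s_k^2=\alpha\gamma_k/n$ for $g\le k\le t$, and zero otherwise. Take $u_k=s_k^2/2$. The signs are uncorrelated, so
\[
E(u^\top Ju)=n\sum_{k=g}^tu_k^2/\gamma_k\le\sum_{k=g}^tu_k^2/s_k^2=s^2/4 .
\]
Thus \eqref{eq:post} has expectation at least $s^2/2$. By \eqref{eq:gamma} and \eqref{eq:bayes}, the risk is at least $c\min\{1,(\Lambda+h\omega)/n\}$.

\emph{The term $h/n^2$.} If $\omega>1/2$, the preceding bound covers this term. Suppose then that $\sigma\ge1/2$, and take $s_k^2=\alpha/n^2$ for $g\le k\le T$. We choose $u$ so that the trend changes accumulate in the target but nearly cancel in the observed outcomes. The recursion is the randomized Kaczmarz iteration \citep{strohmer2009} with an added drift.

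Let $\Psi_k\in\{-1,1\}^n$ collect the $\psi_{ik}$, and put $\bar u=\alpha/(6n^2)$. Set $x_k=0\in\mathbb R^n$ for $k<g$. For $k\ge g$, define
\[
u_k=\bar uI(k\le t)-\Psi_k^\top x_{k-1}/n,\qquad x_k=x_{k-1}+u_k\Psi_k .
\]
The vector $\Psi_k$ is independent of $x_{k-1}$, so $Eu_k=\bar uI(k\le t)$. Moreover,
\[
x_k=(I-\Psi_k\Psi_k^\top/n)x_{k-1}+\bar uI(k\le t)\Psi_k
\]
is a sum of two orthogonal vectors. With $|\cdot|$ the Euclidean norm, it follows that
\[
E|x_k|^2=(1-1/n)E|x_{k-1}|^2+n\bar u^2I(k\le t).
\]
Summing the geometric series gives $\sum_kE|x_k|^2\le hn^2\bar u^2$. Consequently
\[
\sum_kEu_k^2=h\bar u^2+n^{-2}\sum_kE|x_{k-1}|^2\le2h\bar u^2 .
\]
Since $u_k\Psi_k=x_k-x_{k-1}$, formula \eqref{eq:minnorm} gives $u^\top Ju\le\sigma^{-2}\sum_k|x_k|^2$. The expectation of \eqref{eq:post} is therefore at least
\[
2h\bar u-4hn^2\bar u^2-2hn^2\bar u^2/\alpha\ \ge\ 2h\bar u-6hn^2\bar u^2/\alpha\ =\ \frac{\alpha h}{6n^2}\ =\ \frac{s^2}6 .
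\]
By \eqref{eq:bayes}, the risk is at least $c\min(1,h/n^2)$.

\emph{The term $1/n$.} Set $\theta=0$, and give the units of group $g$ independent period-$t$ effects in $\{-1,1\}$, with mean either $0$ or $1/(2\sqrt n)$. The two-point bound gives risk at least $c/n$. The largest of the three lower bounds is at least $c\varrho_n$, which proves part (i).

\emph{Part (ii).} Let $\Gamma=\sum_{s=g}^t\gamma_s$, and let $\theta\in[0,1/\Gamma]$ be a scalar. Define $\delta_k=\theta\gamma_k\psi_k$ for $g\le k\le t$, and $\delta_k=0$ otherwise. In group $g$, set $\Delta Y(\infty)=\delta+\varepsilon$. In the other groups, set
\[
\Delta Y(\infty)=\theta\sum_{s=g}^t\psi_s\,\Omega K_s+\varepsilon .
\]
Outside group $g$, $\mu_k$ is a linear combination of $\psi_{k+q+1}$ and $\psi_{k-p-1}$, where a term is present only if its index lies in $\{g,\ldots,t\}$. Both have mean zero given $\FF_k$, so Assumption \ref{ass2} holds. Both $\sum_k\operatorname{ess\,sup}|\mu_k|$ and the absolute unit effect are at most $\theta\Gamma\le1$. The law therefore belongs to $\mathcal P(p,q)$, and $\tau=-\theta\Gamma/4$.

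The divergence of the sample from its law at $\theta=0$ is at most $n\theta^2\sum_sK_s^\top\Omega K_s/2=n\theta^2\Gamma/2$. Taking $\theta=\min\{(n\Gamma)^{-1/2},1/\Gamma\}$ gives risk at least $c\min(1,\Gamma/n)$. By \eqref{eq:gamma}, $\Gamma\ge h/[8\{1+\min(p,q)\}]$. This proves part (ii). \qed

\medskip
\emph{Proof of Remark \ref{rmk2}.} Keep group $g$ as above, give the other groups the periodic covariate law, and set $\Delta Y_k(\infty)=\theta\{2I(Z_k=1)-1\}+\varepsilon_k$. Outside group $g$, the partial sums of these trends are at most $2|\theta|$ in absolute value. By \eqref{eq:minnorm}, the divergence from $\theta=0$ is at most $2nh\theta^2$, while $\tau=-h\theta/2$. Apply the two-point bound with $\theta=\min\{(nh)^{-1/2},1/h\}$, for which condition (c) holds. \qed

\end{document}
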